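# A least-squares proof of the representation theorem for convex nonparametric least squares

Claude

*Autonomous unpublished manuscript*

**Summary** The representation theorem of Kuosmanen (2008) states that least-squares regression over all monotonic increasing, concave functions on $\mathbb R^m$ has the same optimal value as regression over piece-wise linear functions that satisfy the Afriat inequalities. The proofs known to us obtain the linear pieces from the existence of subgradients or from linear programming duality. We give a short proof that uses neither. Each piece is fitted by an unconstrained, one-sided least-squares regression on finitely many points, and the normal equations together with Jensen's inequality force its residuals to vanish. One further paragraph shows that the minima are attained, which the original proof presupposes. The argument covers every finite data set and any number of regressors.

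**Keywords:** *Afriat inequalities*, *Concavity*, *Jensen's inequality*, *Normal equations*, *Shape-constrained regression*.

## 1. INTRODUCTION

Economic theory often specifies the shape of a regression function and leaves its functional form open. Convex nonparametric least squares (CNLS), which originates with Hildreth (1954), fits such a function under monotonicity and concavity alone. With several regressors, the method rests on the representation theorem of Kuosmanen (2008, Theorem 2.1). This theorem reduces the search over functions to a finite quadratic program, which remains the starting point of computational work (e.g. Lin et al., 2020, and Senapati and Blanchet, 2026).

A complete proof of the theorem must do three things:

(1) pass through each fitted point a hyperplane that lies on or above all the other fitted points,

(2) ensure that its slopes are nonnegative and

(3) show that the minima exist, although the slopes range over an unbounded set.

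Earlier proofs delegate the first task to a general theorem. Kuosmanen (2008) takes tangent hyperplanes of the regression function. The shortest version of this argument that we know is the direct one of Boyd and Vandenberghe (2004, Section 6.5.5), also used by Lin et al. (2020, Theorem 1). It relies on the existence of subgradients. Seijo and Sen (2011) rely instead on the duality theorem of linear programming, and they also treat the third task.

This paper settles the first two tasks with one auxiliary regression. We add $2m$ artificial points around an observation and choose the hyperplane through its fitted point that minimizes the sum of squared shortfalls. The normal equations say that, if any shortfall remains, the observation is the shortfall-weighted mean of the points at which the function exceeds the hyperplane. Concavity rules this out. The artificial points guarantee both that the auxiliary regression has a solution and that its slopes are nonnegative. The third task needs only ordinary least squares (OLS).

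Section 2 states the theorem and credits the ideas we borrow. Section 3 treats the quadratic program, and Section 4 describes the auxiliary regression. Section 5 explains in what sense the proof is simpler than its predecessors, and Section 6 concludes. The proofs are in Appendix A, which can be read directly after Section 2.

## 2. THE REPRESENTATION THEOREM

The data consist of regressors $\mathbf X=(\mathbf x_1,\dots,\mathbf x_n)$, with $\mathbf x_i\in\mathbb R^m$, and responses $\mathbf y\in\mathbb R^n$. Vector inequalities are componentwise, and $\mathbf e_1,\dots,\mathbf e_m$ are the unit vectors. Let $F_2$ be the set of concave functions $f:\mathbb R^m\to\mathbb R$ that are monotonic increasing, meaning that $\mathbf x\ge\mathbf z$ implies $f(\mathbf x)\ge f(\mathbf z)$. The CNLS problem is

$$s_f^2=\inf_{f\in F_2}\ \sum_{i=1}^n\bigl(y_i-f(\mathbf x_i)\bigr)^2. \tag{2.1}$$

Let $G_2(\mathbf X)$ be the set of functions

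$$g(\mathbf x)=\min_{1\le i\le n}\{\alpha_i+\boldsymbol\beta_i'\mathbf x\} \tag{2.2}$$

whose coefficients satisfy

$$\boldsymbol\beta_i\ge\mathbf 0\quad\text{and}\quad \alpha_i+\boldsymbol\beta_i'\mathbf x_i\le\alpha_h+\boldsymbol\beta_h'\mathbf x_i\qquad\text{for all }h,i. \tag{2.3}$$

The restricted problem is

$$s_g^2=\inf_{g\in G_2(\mathbf X)}\ \sum_{i=1}^n\bigl(y_i-g(\mathbf x_i)\bigr)^2. \tag{2.4}$$

**THEOREM 2.1.** *Let $m,n\ge1$, and let $(\mathbf X,\mathbf y)$ be any real-valued data.*

*(a) For every $f\in F_2$ there is a $g\in G_2(\mathbf X)$ with $g(\mathbf x_i)=f(\mathbf x_i)$ for all $i$.*

*(b) We have $s_f^2=s_g^2$, and both infima are attained.*

Part (b) is Kuosmanen's theorem, with the existence of the minima made part of the conclusion. Repeated observations and collinear regressors are allowed, and $f$ need not be differentiable. The proof never uses continuity of $f$, so it is immaterial whether continuity is included in the definition of $F_2$.

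Neither part is a new statement, and the proof has clear antecedents. Passing from the inequalities (2.3) to the lower envelope (2.2) is the construction of Afriat (1967). Solving linear inequalities by minimizing squared violations is an established technique (e.g. Han, 1980). The works closest to ours in method are Dax (1997), who proves Farkas' lemma by least squares, and Contesse et al. (2017), who derive theorems of the alternative from least-squares solutions of inequality systems. In those general settings, the existence of a minimizer needs an argument of its own. Our contribution is to apply the technique directly to the values of $f$, on a design enlarged so that existence and the signs of the slopes are both immediate. No theorem of the alternative then has to be stated or proved.

## 3. QUADRATIC PROGRAMMING FORMULATION

Under (2.3), the minimum in (2.2) at $\mathbf x_i$ is achieved by the $i$th piece. Problem (2.4) is therefore the quadratic program

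$$\min_{\boldsymbol\alpha,\boldsymbol\beta}\ \sum_{i=1}^n(y_i-\alpha_i-\boldsymbol\beta_i'\mathbf x_i)^2\quad\text{subject to (2.3)}. \tag{3.1}$$

The objective controls only the $n$ fitted values, so a minimizing sequence of coefficients need not be bounded. That a solution exists is a special case of a theorem of Frank and Wolfe (1956). To keep the proof self-contained, we verify it by the active-set reasoning familiar from Lawson and Hanson (1974) and Dax (1997). Treating a subset of the constraints as equalities and ignoring the rest gives a restricted OLS problem. There are finitely many subsets, and the best feasible estimate among them solves (3.1).

We also recover Corollary 4.1 of Kuosmanen (2008).

**COROLLARY 3.1.** *For any finite real-valued data, problem (3.1) has a solution, and the function (2.2) formed from any solution solves the CNLS problem (2.1).*

## 4. DERIVING A REPRESENTOR BY LEAST SQUARES

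Fix $f\in F_2$ and an observation $i$, and measure inputs and output from that observation:

$$\varphi(\mathbf d)=f(\mathbf x_i+\mathbf d)-f(\mathbf x_i),\qquad D=\{\mathbf x_h-\mathbf x_i:1\le h\le n\}\cup\{\pm\mathbf e_1,\dots,\pm\mathbf e_m\}. \tag{4.1}$$

We regress $\varphi(\mathbf d)$ on $\mathbf d$ over the finite design $D$, without an intercept, and count only the positive residuals:

$$\min_{\boldsymbol\beta\in\mathbb R^m}\ \sum_{\mathbf d\in D}\bigl(\max\{\varphi(\mathbf d)-\boldsymbol\beta'\mathbf d,\,0\}\bigr)^2. \tag{4.2}$$

As in OLS, the residuals are orthogonal to the regressors at the optimum. Unlike OLS residuals, they are nonnegative, so they can serve as weights in Jensen's inequality. These two facts imply that the minimum is zero.

The points $\pm\mathbf e_k$ penalize a large $|\beta_k|$ of either sign, so that (4.2) has a solution. Once the residuals are known to vanish, the point $\mathbf e_k$ also gives $\beta_k\ge\varphi(\mathbf e_k)\ge0$. Thus monotonicity need not be imposed as a constraint, and no Lagrange multipliers arise.

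The resulting hyperplane need not be tangent to $f$. For example, take $f(x)=1-e^{-x}$ with observations at $0$ and $1$. At the first observation, every $\beta\in[1-e^{-1},\,e-1]$ solves (4.2), whereas the only tangent slope is $1$. Tangency is a condition at every point of $\mathbb R^m$, while the theorem asks for only finitely many inequalities. The proof works with these alone.

## 5. COMPARISON WITH EARLIER PROOFS

If the existence of subgradients (Rockafellar, 1970, Theorem 23.4) is granted for free, the textbook proof of $s_f^2=s_g^2$ consists of a sign check and Step 2 of Appendix A. It is then shorter on the page than ours. However, that citation contains the difficulty of the theorem. Indeed, the implication can be reversed: Appendix A deduces the following standard fact from Theorem 2.1(b) by compactness alone.

**COROLLARY 5.1.** *For every $f\in F_2$ and $\mathbf a\in\mathbb R^m$ there is a $\boldsymbol\beta\ge\mathbf 0$ such that $f(\mathbf x)\le f(\mathbf a)+\boldsymbol\beta'(\mathbf x-\mathbf a)$ for all $\mathbf x\in\mathbb R^m$.*

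We therefore compare the proofs with their convex analysis included. Table 1 lists what each route must establish to obtain the hyperplanes.

**Table 1.** Routes to the hyperplanes.

| Route | Steps required |
|---|---|
| Subgradients by separation (e.g. Bubeck, 2015, Section 1.2, and Chewi, 2026) | Projection onto a closed convex set; separation from an exterior point; a limit of unit normals at a boundary point of the hypograph; exclusion of vertical hyperplanes |
| Subgradients by directional derivatives (Borwein, 1982, and Borwein and Lewis, 2000, Section 3.1) | Existence and homogeneity of directional derivatives, and their concavity; iteration along a basis; linearity of the last iterate |
| Subgradients by Hahn–Banach extension | Induction on the dimension; at each stage, a comparison of two infinite families of difference quotients and the choice of a slope between them |
| Linear programming (Seijo and Sen, 2011, Section 2) | Characterization of the fitted values by an envelope function; strong duality |
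| This paper | One unconstrained minimization of a finite sum of squares; Jensen's inequality |

The Hahn–Banach route is the nearest to ours in length. Weitzman (2000) gives another inductive route to supporting hyperplanes, based on cost functions. Compared with these alternatives, our argument has no induction on the dimension, no limit of hyperplanes and no auxiliary convex set, and it evaluates $f$ at no more than $n+2m$ points per observation. Besides Jensen's inequality for finite sums, it uses only the fact that a differentiable function that tends to infinity with its argument has a minimum, at which its gradient vanishes. This is the sense in which we claim that it is simpler.

## 6. CONCLUSIONS AND DISCUSSION

The representation theorem can be proved with the tools of regression itself. One-sided least squares supplies the hyperplanes, and restricted OLS supplies the minimizer.

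The construction adapts to the usual variants of the model. Part (a) does not involve the responses, so the two classes give the same infimum for any criterion that depends only on the fitted values, such as a weighted or quantile loss. Monotonicity of $f$ enters only in the last line of Step 1, one coordinate at a time. It can thus be dropped for any regressor, together with the corresponding sign constraint. If $f$ is defined only on an open convex set containing the observations, such as the positive orthant, it suffices to replace $\pm\mathbf e_k$ by $\pm\delta\mathbf e_k$ for a small $\delta>0$. Observations on the boundary of a restricted domain are not covered by this device, since the artificial points need room on both sides. That case does not arise in Theorem 2.1.

## APPENDIX A: PROOFS

**Proof of Theorem 2.1:**

*Step 1: one hyperplane.* Fix $f\in F_2$ and $i$. Put $\varphi(\mathbf d)=f(\mathbf x_i+\mathbf d)-f(\mathbf x_i)$, and let $D$ consist of the vectors $\mathbf x_h-\mathbf x_i$ $(1\le h\le n)$ and $\pm\mathbf e_k$ $(1\le k\le m)$. For $\boldsymbol\beta\in\mathbb R^m$ define

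$$r_{\mathbf d}=\max\{\varphi(\mathbf d)-\boldsymbol\beta'\mathbf d,\,0\},\qquad Q(\boldsymbol\beta)=\sum_{\mathbf d\in D}r_{\mathbf d}^2 .$$

The function $Q$ is differentiable, because $(\max\{t,0\})^2$ has derivative $2\max\{t,0\}$. It tends to infinity as $\|\boldsymbol\beta\|\to\infty$, because $r_{\pm\mathbf e_k}\ge\varphi(\pm\mathbf e_k)\mp\beta_k$. Hence it has a minimizer $\boldsymbol\beta_i$, at which the normal equations $\sum_{\mathbf d}r_{\mathbf d}\,\mathbf d=\mathbf 0$ hold. If $R=\sum_{\mathbf d}r_{\mathbf d}$ were positive there, these equations and Jensen's inequality would give

$$0<\sum_{\mathbf d}r_{\mathbf d}^2=\sum_{\mathbf d}r_{\mathbf d}\bigl(\varphi(\mathbf d)-\boldsymbol\beta_i'\mathbf d\bigr)=\sum_{\mathbf d}r_{\mathbf d}\,\varphi(\mathbf d)\le R\,\varphi\Bigl(\frac1R\sum_{\mathbf d}r_{\mathbf d}\,\mathbf d\Bigr)=R\,\varphi(\mathbf 0)=0 .$$

So every residual is zero, that is,

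$$\varphi(\mathbf d)\le\boldsymbol\beta_i'\mathbf d\qquad\text{for all }\mathbf d\in D. \tag{A.1}$$

Taking $\mathbf d=\mathbf e_k$ and using monotonicity gives $\beta_{ik}\ge\varphi(\mathbf e_k)\ge0$.

*Step 2: equality of the optimal values.* Carry out Step 1 for every $i$, and set $\alpha_i=f(\mathbf x_i)-\boldsymbol\beta_i'\mathbf x_i$. Inequality (A.1) for observation $h$, at $\mathbf d=\mathbf x_i-\mathbf x_h$, gives

$$\alpha_i+\boldsymbol\beta_i'\mathbf x_i=f(\mathbf x_i)\le\alpha_h+\boldsymbol\beta_h'\mathbf x_i .$$

Thus (2.3) holds, and the function $g$ in (2.2) agrees with $f$ at every observation. This proves (a), and hence $s_g^2\le s_f^2$. Conversely, a minimum of increasing affine functions is increasing and concave, so $G_2(\mathbf X)\subset F_2$ and $s_f^2\le s_g^2$.

*Step 3: attainment.* Stack the coefficients $(\alpha_i,\boldsymbol\beta_i)$ in a vector $\boldsymbol\theta$. The constraints (2.3) are finitely many homogeneous linear inequalities, so $\boldsymbol\theta=\mathbf 0$ is feasible. On the feasible set, the objective of (2.4) equals the convex function $S(\boldsymbol\theta)=\sum_i(y_i-\alpha_i-\boldsymbol\beta_i'\mathbf x_i)^2$. For each subset $J$ of the constraints, fix a minimizer $\boldsymbol\theta_J$ of $S$ on the linear subspace where those constraints hold with equality. One exists because this is an OLS problem.

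Let $\boldsymbol\theta^0$ be feasible. Among the feasible $\boldsymbol\theta$ with $S(\boldsymbol\theta)\le S(\boldsymbol\theta^0)$, choose one with the greatest number of binding constraints, and let $J$ be the set of these constraints. Then $S(\boldsymbol\theta_J)\le S(\boldsymbol\theta)$. Along the segment from $\boldsymbol\theta$ to $\boldsymbol\theta_J$, the constraints in $J$ remain binding, and $S\le S(\boldsymbol\theta^0)$ by convexity. If $\boldsymbol\theta_J$ were infeasible, a further constraint would bind at the last feasible point of the segment, contrary to the choice of $\boldsymbol\theta$. Hence $\boldsymbol\theta_J$ is feasible and $S(\boldsymbol\theta_J)\le S(\boldsymbol\theta^0)$.

The best of the finitely many feasible $\boldsymbol\theta_J$ therefore attains $s_g^2$. By Step 2, the corresponding function (2.2) belongs to $F_2$ and attains $s_f^2$. □

**Proof of Corollary 3.1:** Step 3 provides a solution of (3.1). The function formed from any solution lies in $G_2(\mathbf X)\subset F_2$, and its sum of squared residuals is $s_g^2=s_f^2$. □

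**Proof of Corollary 5.1:** For a finite set $E\subset\mathbb R^m$ containing $\mathbf a$ and all the points $\mathbf a-\mathbf e_k$, let

$$B(E)=\{\boldsymbol\beta\ge\mathbf 0:\ f(\mathbf x)\le f(\mathbf a)+\boldsymbol\beta'(\mathbf x-\mathbf a)\ \text{ for all }\mathbf x\in E\}.$$

This set is closed, and it is bounded because $0\le\beta_k\le f(\mathbf a)-f(\mathbf a-\mathbf e_k)$. For the noise-free data $(\mathbf x,f(\mathbf x))$, $\mathbf x\in E$, we have $s_f^2=0$. Theorem 2.1(b) thus yields a function of the form (2.2)–(2.3) that equals $f$ on $E$, and the slope vector of its piece indexed by $\mathbf a$ lies in $B(E)$. Since $B(E_1)\cap B(E_2)=B(E_1\cup E_2)$, the compact sets $B(E)$ have the finite intersection property. Any point common to all of them is the required $\boldsymbol\beta$. □
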